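\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{assumption}{\textbf{Assumption}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jw}{\mathrm{j}\omega}

\title{\LARGE\bf Hierarchical LQR of Heterogeneous Multi-Agent Systems: A Worst-Case Exponential Separation Between Static Gains and Controllers with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear quadratic regulator (LQR) problem for agents with decoupled continuous-time dynamics and a graph-coupled cost splits into cluster-level problems and a coordination term. Jing, Bai, George and Chakrabortty realized the coordination by a static gain. We study what can be guaranteed uniformly over the agent dynamics. We assume controllable agents, observable clusters, and an inter-cluster cost of at most $\gamma$ times the intra-cluster cost. For every radius $k$ we construct a stabilizing controller with memory whose cost is at most $\coth^2((k+1)\theta)$ times the optimum, where $\cosh\theta=1+2/\gamma$. This holds on every graph and for every initial state. No policy based on the initial states within $k$ hops has a better worst-case constant. For $k=1$ the controller uses the links of the earlier design and has relative loss at most $\gamma^4/64$, whereas the loss of that design is unbounded at fixed $\gamma$. We then prove that the memory cannot be removed. For $\gamma\le1$ and every $k$, there is a path of agents of order $O(1/\gamma)$, with widely separated time scales, on which every linear static $k$-hop gain has expected relative loss at least $c\gamma^2/(k+1)^2$. Here $c>0$ is an absolute constant. On every path, some static gain has expected relative loss at most $\gamma^2/(k+1)$. On paths, therefore, the worst-case expected loss decays polynomially in the radius for static gains and exponentially for controllers with memory.
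\end{abstract}

\section{Introduction}

The optimal linear quadratic regulator (LQR) is a static state feedback, and memory does not improve it \cite{AM}. For a multi-agent system (MAS), however, the optimal gain is dense and costly to learn, even if the agents are coupled only through the cost. Jing, Bai, George and Chakrabortty \cite{Jing} addressed this by grouping the agents into clusters, solving one Riccati equation per cluster, and adding a least squares correction that links adjacent clusters only. They proved that the resulting static gain is stabilizing, and they bounded its expected optimality gap. Their bound involves the unknown input matrix, the global Riccati solution, and the conditioning of the local ones. It therefore gives no guarantee in terms of the cost function alone, which is the only part of the problem known in advance.

In this paper we ask for such a guarantee. Let $\gamma$ bound the ratio of the inter-cluster cost to the intra-cluster cost, and let clusters communicate over $k$ hops. The answer depends on whether the controller has memory.

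(i) With memory, the best worst-case ratio to the optimal cost, among policies that use the initial states within $k$ hops, is exactly $\coth^2((k+1)\theta)$, where $\cosh\theta=1+2/\gamma$ (Theorems \ref{th:upper} and \ref{th:lower}). It is attained under the assumptions of \cite{Jing} by a finite-dimensional controller, computed from matrix equations of cluster size. The relative loss is at most $4(\gamma/4)^{2k+2}$.

(ii) For $\gamma\le1$, every linear static $k$-hop gain loses at least $c\gamma^2/(k+1)^2$ on a suitable path of agents (Theorem \ref{th:static}). So at any fixed radius, no static design improves on the worst-case order $\gamma^2$, which is already achieved without communication. Moreover, guaranteeing a loss $\varepsilon$ for all agent dynamics at fixed $\gamma$ takes $\Omega(\varepsilon^{-1/2})$ hops with a static gain, against $O(\log(1/\varepsilon))$ hops with memory.

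The closest results concern discrete-time networks. Shin et al.\ \cite{Shin} showed that truncating the optimal gain to $k$ hops is stabilizing for large $k$ and exponentially near-optimal. Zhang, Li and Li \cite{Zhang} treated spatially decaying data, with a rate that depends on the network size. Zhou and Matias \cite{Zhou} obtained exponential bounds for controllers with finite memory. These works allow coupled dynamics, which we do not. Their rates depend on norms and stability margins of the plant, and \cite{Shin,Zhou} assume subexponential graph growth. Our upper bound needs none of these, holds at every radius, and has the optimal constant. Theorem \ref{th:static} shows that in our setting no static gain, truncated or otherwise, admits a plant-independent exponential bound. Related questions include exact decomposition for identical agents \cite{Jing2}, competitive ratios under limited model information \cite{Farokhi} and in networked online optimization \cite{Lin}, and static versus dynamic feedback on regular lattices \cite{Tegling}.

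Several of our tools are classical. The matrices in the controller are the series coefficients of the $\varepsilon$-coupling method \cite{Kokotovic}. Subtracting the controller's own effect from the measured state is the device used in system level synthesis \cite{SLS}. Chebyshev approximation is the standard route to decay bounds for inverses \cite{Demko}, and for $k=0$ our constant is that of the Kantorovich inequality. The static bounds use Hankel singular value estimates \cite{Glover}, in the spirit of \cite{AG}, and the shifting technique of \cite{HM}.

Section II sets up the problem. Section III presents the controller and compares it with that of \cite{Jing}. Section IV gives the limits of local control with and without memory, and Section V concludes. All proofs are in the appendix.

\textbf{Notation}: For symmetric matrices or operators, $X\le Y$ means $Y-X\succeq0$. We write $L^2$ for $L^2[0,\infty)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the spectral norm for matrices. A transfer matrix $H$ is stable if it is real rational, proper, and has all poles in the open left half-plane. We put $H^\sim(s)=H(-s)^\top$ and $\|H\|_\infty=\sup_\omega\|H(\jw)\|$. The Chebyshev polynomial of the second kind is defined by $U_k(\cos\phi)=\sin((k+1)\phi)/\sin\phi$.

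\section{Problem Formulation}

We use the model of \cite{Jing}. There are $N$ agents $\dot x_i=A_ix_i+B_iu_i$, with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. In stacked form, $\dot x=\A x+\B u$, and the cost is
\begin{equation}
J=\int_0^\infty (x^\top Qx+u^\top Ru)\,dt,\qquad Q=\bar Q+G\otimes\tilde Q .
\end{equation}
Here $\bar Q\succeq0$ and $R\succ0$ are block diagonal over the agents, $\tilde Q\succeq0$, and $G$ is a weighted graph Laplacian.

The agents are partitioned into clusters. Write $G=G_1+G_2$, where $G_1$ is the Laplacian of the edges inside clusters and $G_2$ that of the edges between clusters. Put
\[
\hat Q=\bar Q+G_1\otimes\tilde Q,\qquad E=G_2\otimes\tilde Q .
\]
Then $J=\hat J+J_{\mathcal G}$, where $\hat J$ is the cost with state weight $\hat Q$ and $J_{\mathcal G}=\langle x,Ex\rangle$. Two clusters are adjacent if an edge joins them, and $d(i,j)$ is the distance in the resulting cluster graph. For a matrix $X$, $X(i,j)$ denotes its block for clusters $i$ and $j$.

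\begin{assumption}\label{as}
$(\A,\B)$ is controllable and $(\hat Q^{1/2},\A)$ is observable.
\end{assumption}

This is equivalent to Assumptions 1 and 2 of \cite{Jing}. Let $P\succ0$ and $\cP\succ0$ be the stabilizing Riccati solutions for the weights $(Q,R)$ and $(\hat Q,R)$, respectively. The optimal gain is $K^*=R^{-1}\B^\top P$, and the optimal cost is $J^*=x(0)^\top Px(0)$. The matrices
\[
\cP,\qquad \hat K=R^{-1}\B^\top\cP,\qquad F=\A-\B\hat K,\qquad \bar B=\B R^{-1/2}
\]
are block diagonal over the clusters, and $F$ is Hurwitz.

We call $\gamma>0$ a \emph{coupling bound} if
\begin{equation}\label{gamma}
J_{\mathcal G}\le\gamma\hat J\quad\text{for all trajectories with }x,u\in L^2,
\end{equation}
and we define $\theta>0$ by $\cosh\theta=1+2/\gamma$. A coupling bound always exists under Assumption \ref{as}, as shown in the appendix. If $\hat Q\succ0$, then any positive $\gamma\ge\lambda_{\max}(\hat Q^{-1}E)$ will do, and this requires no knowledge of the dynamics.

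We compare two classes of controllers. In both, the designer may know the whole model.
\begin{itemize}
\item A \emph{static $k$-hop gain} is a law $u=-Kx$ with $K(i,j)=0$ whenever $d(i,j)>k$. By \cite[Theorem 2]{Jing}, the controller of \cite{Jing} is a static $1$-hop gain.
\item A \emph{$k$-hop policy} is a measurable rule, possibly nonlinear, in which the input signal of cluster $i$ depends only on the initial states of the clusters $j$ with $d(i,j)\le k$.
\end{itemize}
Neither class contains the other, because a static gain can pass information beyond $k$ hops through the plant. The \emph{relative loss} of a controller is $J/J^*-1$. For random $x(0)$, its \emph{expected relative loss} is $\E J/\E J^*-1$.

\section{Hierarchical Control with Memory}

\subsection{Control Framework}

Fix $k\ge0$. Define $X_1,\dots,X_k$ by
\begin{equation}\label{X}
F^\top X_1+X_1F=-E,\qquad F^\top X_l+X_lF=\sum_{p=1}^{l-1}X_p\bar B\bar B^\top X_{l-p}\quad(l\ge2).
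\end{equation}
Since $F$ is block diagonal, each block $X_l(i,j)$ solves its own Sylvester equation of cluster size. Define scalars $c_1,\dots,c_k$ by
\begin{equation}\label{r}
r(\lambda)=\frac{U_k(1-2\lambda/\gamma)}{U_k(1+2/\gamma)},\qquad 1-r(\lambda)=(1+\lambda)\sum_{l=1}^kc_l(-\lambda)^{l-1}.
\end{equation}
This is possible because $r(-1)=1$. The controller has internal states $\xi_1,\dots,\xi_k$, each of the size of $x$ and initially zero:
\begin{equation}\label{ctrl}
\begin{aligned}
\xi_0&=x-\sum_{l=1}^kc_l\xi_l, &\qquad v_l&=-\bar B^\top\sum_{p=1}^lX_p\xi_{l-p},\\
\dot\xi_l&=F\xi_l+\bar Bv_l\quad(1\le l\le k), & u&=-\hat Kx+R^{-1/2}\sum_{l=1}^kc_lv_l .
\end{aligned}
\end{equation}
The first term of $u$ is the local controller of \cite{Jing}, and the second replaces its global term. Each cluster stores its own components of the $\xi_l$.

\begin{theorem}\label{th:upper}
Let Assumption \ref{as} hold, let $\gamma$ be a coupling bound, and let $k\ge0$. Then the controller (\ref{ctrl}) has the following properties.

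(i) The closed loop is exponentially stable, and its eigenvalues are those of $F$.

(ii) It is a $k$-hop policy, and it exchanges signals only between clusters at distance at most $k$.

(iii) For every initial state,
\begin{equation}\label{main}
J^*\le J\le\coth^2((k+1)\theta)\,J^*=\Big(1+\frac{\gamma^2}{4(1+\gamma)U_k(1+2/\gamma)^2}\Big)J^* .
\end{equation}
\QEDA
\end{theorem}

The zeros of $U_k$ lie in $(-1,1)$, so $U_k(1+2/\gamma)\ge(4/\gamma)^k$. The relative loss is thus at most $4(\gamma/4)^{2k+2}$. For every $\gamma$, however large, it decays like $e^{-2k\theta}$. For $k=0$ the controller is the static gain $\hat K$, with loss at most $\gamma^2/(4(1+\gamma))$. For $k=1$ we have $c_1=2/(2+\gamma)$. Each cluster then sends its part of $\xi_0$ to its neighbors, and the loss is at most
\begin{equation}\label{k1}
\frac{\gamma^4}{16(1+\gamma)(2+\gamma)^2}.
\end{equation}

\subsection{Data-Driven Implementation}

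The controller needs no prior model if each agent can record a noise-free trajectory.
\begin{enumerate}
\item Each agent obtains $(A_i,B_i)$ from the linear equations $x_i(t_{l+1})-x_i(t_l)=A_i\int_{t_l}^{t_{l+1}}x_i\,dt+B_i\int_{t_l}^{t_{l+1}}u_i\,dt$. The solution is unique when the integrated data have rank $n+m$.
\item Each cluster solves its own Riccati equation for its block of $\cP$.
\item The blocks $X_l(i,j)$ with $d(i,j)\le l\le k$ are computed from (\ref{X}). All other blocks vanish.
\end{enumerate}

\begin{remark}
Step 1 identifies $A_i$ as well as $B_i$, whereas the algorithm of \cite{Jing} estimates only the input matrices. We make no claim about noisy data. The bound (\ref{main}) increases with $\gamma$, so when $\hat Q\succ0$ the number $\lambda_{\max}(\hat Q^{-1}E)$ is a model-independent criterion for choosing the decomposition.
\end{remark}

\subsection{Comparison with the Static Hierarchical Controller}

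The gain of \cite{Jing} is $K_h=(R^{-1}+\tilde R)\B^\top\cP$, where $\tilde R=(\cP\B)^+E((\cP\B)^+)^\top$ and $+$ denotes the Moore--Penrose inverse. It has no guarantee in terms of $\gamma$ alone.

\begin{example}
Take two scalar agents $\dot x_i=-x_i+bu_i$ with $b>0$, each forming a cluster. Let $\bar Q=R=I$ and $\tilde Q=1$, and join them by an edge of weight $\gamma/2$, so that $E\le\gamma\hat Q$. Then $\cP=pI$ with $p=1/(1+\sqrt{1+b^2})$, and $K_h=pbI+E/(pb)$. From $x(0)=(1,-1)^\top/\sqrt2$, the cost of $K_h$ is
\[
\frac{1+\gamma+(pb+\gamma/(pb))^2}{2(1+pb^2+\gamma/p)},
\]
which tends to infinity as $b\to0$. The input $u=0$ shows that $J^*\le(1+\gamma)/2$.
\end{example}

\begin{example}
In \cite[Example 2]{Jing}, three triangles are joined in a path by two disjoint unit edges, with $\bar Q=I/2$ and $\tilde Q=I$. Take the triangles as clusters. If $L_3$ is the Laplacian of a triangle, then $(I/2+L_3)^{-1}$ has diagonal entries $6/7$ and off-diagonal entries $4/7$. The nonzero eigenvalues of $\hat Q^{-1}E$ are therefore $12/7\pm4/7$, and we may take $\gamma=16/7$. By (\ref{k1}), the loss for $k=1$ is below $2.83\%$ for every initial state and all controllable agent dynamics. The average loss reported in \cite[Table II]{Jing} for the same clusters and links is $10.20\%$.
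\end{example}

\section{Limits of Local Control}

In the two lower bounds below, $G$ is a path, each agent is its own cluster, and $R=I$.

\subsection{Relationship Between Radius and Performance}

The constant in Theorem \ref{th:upper} cannot be improved for any $k$ or $\gamma$.

\begin{theorem}\label{th:lower}
For all $\gamma>0$, $k\ge0$ and $\eta>0$, there is a path of $k+2$ controllable scalar agents, with $\bar Q\succ0$ and $E\le\gamma\bar Q$, for which the following holds. If $x(0)$ is standard Gaussian, then every $k$-hop policy satisfies
\[
\E J\ge\big(\coth^2((k+1)\theta)-\eta\big)\E J^* .
\]
\QEDA
\end{theorem}

This theorem limits how far information travels. It does not apply to controllers that relay information beyond $k$ hops.

\subsection{Relationship Between Memory and Performance}

The matrices $X_l$ are the Taylor coefficients in $z$ of the Riccati solution for the weight $\hat Q+zE$. For a fixed plant and small $z$, the series truncated at order $k$ gives a static $k$-hop gain with loss $O(z^{2k+2})$, as in \cite{Kokotovic}. One might therefore expect that some static gain matches (\ref{main}) up to a constant. The next theorem rules this out.

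\begin{theorem}\label{th:static}
(i) There are absolute constants $c,C>0$ with the following property. For every $\gamma\in(0,1]$ and $k\ge0$, there is a path of $N=k+2$ controllable single-input agents of order $n\le C/\gamma$, with $\bar Q\succ0$ and $E\le\gamma\bar Q$, on which every gain with $K(1,N)=0$ satisfies
\begin{equation}\label{static}
\E J\ge\Big(1+\frac{c\gamma^2}{(k+1)^2}\Big)\E J^* .
\end{equation}
Here $x(0)$ is Gaussian with mean zero and covariance $\cP^{-1}$, so the agents' initial states are independent. In particular, (\ref{static}) holds for every static $k$-hop gain.

(ii) Let Assumption \ref{as} hold, let $\gamma$ be any coupling bound, and let the cluster graph be a path. For every $k\ge0$ and every random $x(0)$ with finite second moments, some stabilizing static $k$-hop gain satisfies $\E J\le(1+\gamma^2/(k+1))\E J^*$. \QEDA
\end{theorem}

Part (i) implies that every such gain also has relative loss at least $c\gamma^2/(k+1)^2$ at some deterministic initial state. The bound on the agents' order does not depend on $k$. On the same system, and with the same links, the controller (\ref{ctrl}) loses at most $4(\gamma/4)^{2k+2}$.

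To prove part (i), we associate with a gain $K$ the transfer matrix
\begin{equation}\label{W}
W_K(s)=I+(K-\hat K)(sI-F)^{-1}\B .
\end{equation}
Since $\hat K$, $F$ and $\B$ are block diagonal, $K(1,N)=0$ forces the $(1,N)$ block of $W_K$ to vanish identically. The first lemma says that a near-optimal gain must have $W_K$ close to $W_{K^*}$. The second says that $W_{K^*}$ can have a large corner entry, however long the path.

\begin{lemma}\label{le:rigid}
Let Assumption \ref{as} hold, let $R=I$, and let $x(0)$ have mean zero and covariance $\cP^{-1}$. For every stabilizing gain $K$, the transfer matrix $H=W_{K^*}W_K^{-1}$ satisfies
\[
\|H-I\|_\infty\le2\|H\|_\infty\sqrt{nN\,\E(J-J^*)} .
\]
\QEDA
\end{lemma}

\begin{lemma}\label{le:transport}
There is an absolute constant $C$ with the following property. For every $\gamma\in(0,1]$ and $N\ge2$, there is a path of $N$ controllable single-input agents of order $n\le C/\gamma$, with $R=I$, $\bar Q\succ0$ and $E\le\gamma\bar Q$, such that $W_{K^*}(0)$ is orthogonal and its $(1,N)$ entry is at least $1/2$. \QEDA
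\end{lemma}

\begin{remark}
In Lemma \ref{le:transport}, two neighboring agents that are active in a common frequency band rotate their two input channels by an angle of order $\gamma$. Rotations in widely separated bands compose. About $1/\gamma$ bands per edge make a quarter turn, and successive quarter turns carry a channel from one end of the path to the other. The spread of time scales grows with $N$, so there is no conflict with decay results that assume uniform bounds on the plant.
\end{remark}

\section{Conclusion}

For decoupled agents with a clustered quadratic cost, we found the exact worst-case ratio of $k$-hop policies and a finite-dimensional hierarchical controller that attains it. We also showed that linear static gains cannot give a comparable guarantee uniformly over the agent dynamics. At a fixed radius, their worst-case loss has exact order $\gamma^2$ as $\gamma\to0$. Its dependence on the radius is only partly determined. On paths, the worst-case expected relative loss lies between $c\gamma^2/(k+1)^2$ and $\gamma^2/(k+1)$ for $\gamma\le1$. On general graphs we do not know whether it tends to zero as $k$ grows.

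\section{Appendix}

We use three standard facts \cite{AM,Glover,ZDG}. In each of them, $F_0$ is Hurwitz.

(F1) Let $H=D_0+C_0(sI-F_0)^{-1}B_0$ have controllability Gramian $X$ and observability Gramian $Y$. Its Hankel singular values $\sigma_i$ are the square roots of the eigenvalues of $XY$. They satisfy $\|H-D_0\|_\infty\le2\sum_i\sigma_i$. Also, $\max_i\sigma_i\le\|H-H_1^\sim\|_\infty$ for every stable $H_1$.

(F2) If $\|C_0(sI-F_0)^{-1}B_0\|_\infty<1$, then some $Z\succ0$ satisfies $F_0^\top Z+ZF_0+ZB_0B_0^\top Z+C_0^\top C_0\prec0$.

(F3) If $E_0\succeq0$, then $F_0^\top Z+ZF_0+E_0-ZB_0B_0^\top Z=0$ has a unique stabilizing solution $Z$. With $S=(sI-F_0)^{-1}B_0$, the matrix $W=I+B_0^\top ZS$ is stable, has a stable inverse, and satisfies $W^\sim W=I+S^\sim E_0S$.

\medskip
{\it Proof of Theorem \ref{th:upper}:}
(i) By (\ref{ctrl}), $\dot x=Fx+\bar B\sum_lc_lv_l$, and hence $\dot\xi_0=F\xi_0$. The signal $v_l$ depends only on $\xi_0,\dots,\xi_{l-1}$. In the coordinates $(\xi_0,\dots,\xi_k)$, the closed-loop matrix is thus block triangular, with every diagonal block equal to $F$.

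(ii) The map $X\mapsto F^\top X+XF$ acts invertibly on each block $X(i,j)$. Since $E(i,j)=0$ for $d(i,j)>1$, induction in (\ref{X}) gives $X_l(i,j)=0$ for $d(i,j)>l$. This proves the claim about links. Next, $\xi_0(t)=e^{Ft}x(0)$. A second induction shows that the components of $v_l$ and $\xi_l$ in cluster $i$ depend only on the initial states within distance $l$ of $i$. As $x=\xi_0+\sum_lc_l\xi_l$, the controller is a $k$-hop policy.

(iii) \emph{Step 1: the cost as a quadratic form.} Write $u=-\hat Kx+R^{-1/2}v$. Trajectories in $L^2$ correspond to $v\in L^2$, and $x=\xi_0+Tv$, where
\[
(Tv)(t)=\int_0^te^{F(t-\tau)}\bar Bv(\tau)\,d\tau
\]
is a bounded operator. Put
\[
a=x(0)^\top\cP x(0),\qquad h=\langle\xi_0,E\xi_0\rangle,\qquad b=T^*E\xi_0,\qquad\M=T^*ET .
\]
Completing the square in $\hat J$ and expanding $J_{\mathcal G}$ gives
\begin{equation}\label{quad}
\hat J=a+\|v\|^2,\qquad J_{\mathcal G}=h+2\langle b,v\rangle+\langle v,\M v\rangle .
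\end{equation}
Since $\cP\succ0$, this also shows that a coupling bound exists. Taking $x(0)=0$ in (\ref{gamma}) gives $0\le\M\le\gamma I$. Let $\mu$ be the spectral measure of $\M$ for the vector $b$, which is supported in $[0,\gamma]$. The minimizer of $J$ is $v^*=-(I+\M)^{-1}b$, and
\begin{equation}\label{opt}
J^*=a+h-\int\frac{d\mu}{1+\lambda},\qquad J-J^*=\langle v-v^*,(I+\M)(v-v^*)\rangle .
\end{equation}

\emph{Step 2: a lower bound on $J^*$.} Let $\epsilon>0$. Inserting $v=-(\M+\epsilon I)^{-1}b$ in $J_{\mathcal G}\ge0$ gives $h\ge\int(\lambda+\epsilon)^{-1}d\mu$. Inserting $v=((\gamma+\epsilon)I-\M)^{-1}b$ in $J_{\mathcal G}\le\gamma\hat J$ gives $\gamma a-h\ge\int(\gamma+\epsilon-\lambda)^{-1}d\mu$. Let $\epsilon\to0$ by monotone convergence. In particular, $\mu$ has no mass at $0$ or $\gamma$. Since $\gamma(a+h)=(\gamma a-h)+(1+\gamma)h$, we obtain
\begin{equation}\label{Jlow}
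J^*\ge\int\Big(\frac1{\gamma(\gamma-\lambda)}+\frac{1+\gamma}{\gamma\lambda}-\frac1{1+\lambda}\Big)d\mu=\int\frac{(1+\gamma)\,d\mu}{\lambda(\gamma-\lambda)(1+\lambda)} .
\end{equation}

\emph{Step 3: the input generated by the controller.} Let $\psi_l=\sum_{p=1}^lX_p\xi_{l-p}$, so that $v_l=-\bar B^\top\psi_l$. Then
\[
\dot\psi_l+F^\top\psi_l=\sum_{p=1}^l(F^\top X_p+X_pF)\xi_{l-p}-\sum_{\substack{p,q\ge1\\p+q\le l}}X_p\bar B\bar B^\top X_q\xi_{l-p-q}=-E\xi_{l-1}
\]
by (\ref{X}). Since $\psi_l$ decays, $\psi_l(t)=\int_t^\infty e^{F^\top(\tau-t)}E\xi_{l-1}(\tau)\,d\tau$. This means that $v_l=-T^*E\xi_{l-1}$. As $\xi_l=Tv_l$ for $l\ge1$, it follows that $v_l=-(-\M)^{l-1}b$. By (\ref{r}), the input $v=\sum_lc_lv_l$ satisfies $v-v^*=r(\M)(I+\M)^{-1}b$. Hence
\begin{equation}\label{gap}
J-J^*=\int\frac{r(\lambda)^2}{1+\lambda}\,d\mu .
\end{equation}

\emph{Step 4: comparison.} For $\lambda\in[0,\gamma]$, write $1-2\lambda/\gamma=\cos\phi$. We have
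\[
\lambda(\gamma-\lambda)=\frac{\gamma^2}4\sin^2\phi,\qquad\sinh^2\theta=\frac{4(1+\gamma)}{\gamma^2},\qquad U_k(\cosh\theta)=\frac{\sinh((k+1)\theta)}{\sinh\theta}.
\]
The ratio of the integrand in (\ref{gap}) to that in (\ref{Jlow}) is therefore
\[
\frac{r(\lambda)^2\lambda(\gamma-\lambda)}{1+\gamma}=\frac{\sin^2((k+1)\phi)}{\sinh^2((k+1)\theta)}\le\frac1{\sinh^2((k+1)\theta)} .
\]
This proves (\ref{main}). \QEDA

\medskip
{\it Proof of Theorem \ref{th:lower}:}
Label the agents $0,\dots,k+1$, and let $L$ be the Laplacian of the unweighted path. Take $w=\gamma/4$, $G=wL$, $\tilde Q=1$ and $\bar Q=\diag\{\frac12,1,\dots,1,\frac12\}$. The inequality $(z_i-z_{i+1})^2\le2z_i^2+2z_{i+1}^2$ gives $E\le\gamma\bar Q$.

Let $q_f$ be the minimum of $z^\top Qz$ subject to $z_0=1$. Let $q_c$ be the minimum when also $z_{k+1}=0$. Both minimizers satisfy $z_{i-1}+z_{i+1}=2z_i\cosh\theta$ at the interior nodes, and the first satisfies $z_k=z_{k+1}\cosh\theta$. They are, respectively,
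\[
z_i=\frac{\cosh((k+1-i)\theta)}{\cosh((k+1)\theta)}\qquad\text{and}\qquad z_i=\frac{\sinh((k+1-i)\theta)}{\sinh((k+1)\theta)} .
\]
In both cases the minimum is $(Qz)_0=w(\cosh\theta-z_1)$. Thus
\[
q_f=w\sinh\theta\,\tanh((k+1)\theta),\qquad q_c=w\sinh\theta\,\coth((k+1)\theta).
\]

For $\epsilon>0$, take the dynamics $\dot x_0=-x_0+\epsilon u_0$ and $\dot x_i=u_i/\epsilon$ for $i\ge1$. With $z$ the first minimizer, consider the trajectory given by $u_0=0$ and
\[
x_i(t)=z_ix_0(t)+(x_i(0)-z_ix_0(0))e^{-t/\epsilon},\qquad i\ge1 .
\]
Its expected input energy is $O(\epsilon)$, and its expected state cost tends to $q_f/2$. Hence $\limsup_{\epsilon\to0}\E J^*\le q_f/2$.

Now take any $k$-hop policy with $\E J<\infty$, and put $\bar x(t)=\E[x_0(0)x(t)]$ and $\bar u(t)=\E[x_0(0)u(t)]$. This is a deterministic trajectory with $\bar x_0(0)=1$. By the Cauchy--Schwarz inequality, its cost is at most $\E J$. Both $x_{k+1}(0)$ and the signal $u_{k+1}$ are independent of $x_0(0)$, so $\bar x_{k+1}\equiv0$. Therefore
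\[
\E J\ge\int_0^\infty(q_c\bar x_0^2+\bar u_0^2)\,dt\ge\frac{q_c}{1+\sqrt{1+\epsilon^2q_c}},
\]
the last expression being the optimal value of a scalar LQR problem. It tends to $q_c/2$ as $\epsilon\to0$, and $q_c/q_f=\coth^2((k+1)\theta)$. \QEDA

\medskip
{\it Proof of Lemma \ref{le:rigid}:}
The matrix $W_K$ maps $u+\hat Kx$ to $u+Kx$. So $H$ maps $f=u+Kx$ to $u+K^*x$, that is,
\[
H(s)=I+(K^*-K)(sI-\A+\B K)^{-1}\B .
\]
Let $X$ and $Y$ be the Gramians of this realization. Along any trajectory, the Riccati equation gives
\begin{equation}\label{diss}
\tfrac d{dt}\,x^\top Px=|u+K^*x|^2-x^\top Qx-|u|^2 .
\end{equation}
Integrating (\ref{diss}) under $u=-Kx$ gives $J-J^*=x(0)^\top Yx(0)$. Thus $\E(J-J^*)=\tr(\cP^{-1}Y)$.

Next, drive $\dot x=(\A-\B K)x+\B f$ from rest at $t=-\infty$ by an input $f\in L^2(-\infty,0]$. Integrating (\ref{diss}) over $(-\infty,0]$ gives $x(0)^\top Px(0)\le\|H\|_\infty^2\|f\|^2$. If $\Omega$ denotes the map $f\mapsto x(0)$, this says that $\|P^{1/2}\Omega\|\le\|H\|_\infty$. Since $X=\Omega\Omega^*$ and $P\ge\cP$, we get $X\le\|H\|_\infty^2\cP^{-1}$. By (F1) and the Cauchy--Schwarz inequality,
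\[
\|H-I\|_\infty\le2\sqrt{nN\tr(XY)}\le2\|H\|_\infty\sqrt{nN\tr(\cP^{-1}Y)} .
\]
\QEDA

\medskip
{\it Proof of Lemma \ref{le:transport}:}
Let $L$ be the Laplacian of the unweighted path on $N$ nodes. We take $G=wL$, with $0<w\le\gamma/4$ chosen below, and $\tilde Q=e_1e_1^\top$, where $e_1$ is the first unit vector of $\mathbb R^n$.

\emph{Step 1: prescribing the local closed loops.} Let $g_1,\dots,g_N$ be nonzero, stable, strictly proper scalar transfer functions of degree at most $n$, with $\|g_i\|_\infty<1$. Choose controllable realizations $g_i=e_1^\top(sI-F_i)^{-1}B_i$ of order $n$ with $F_i$ Hurwitz. To obtain them, pad the controller canonical form with stable common factors and change coordinates. By (F2), there is $\cP_i\succ0$ such that
\[
\bar Q_i:=-(F_i^\top\cP_i+\cP_iF_i+\cP_iB_iB_i^\top\cP_i)\succ e_1e_1^\top .
\]
Set $A_i=F_i+B_iB_i^\top\cP_i$ and $\bar Q=\diag\{\bar Q_i\}$. Then $(A_i,B_i)$ is controllable, and $\cP_i$ is its stabilizing Riccati solution for the weights $(\bar Q_i,1)$. Thus $F=\diag\{F_i\}$. Since $L\le4I$, we have $E\le\gamma\bar Q$.

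The difference $Z=P-\cP$ is the stabilizing solution of $F^\top Z+ZF+E-Z\B\B^\top Z=0$. By (F3), $W:=W_{K^*}$ is stable, has a stable inverse, and satisfies
\begin{equation}\label{spec}
W^\sim W=I+wD^\sim LD,\qquad D=\diag\{g_1,\dots,g_N\},\qquad W(\infty)=I .
\end{equation}
It remains to choose $w$ and $D$.

\emph{Step 2: a small rotation.} Let
\[
D_0(s)=\diag\Big\{\frac{s}{(s+1)^3},\frac{s^2}{(s+1)^3}\Big\},\qquad\Lambda=\begin{pmatrix}\alpha&-1\\-1&\beta\end{pmatrix},\quad\alpha,\beta\in\{1,2\}.
\]
Then $D_0(0)=D_0(\infty)=0$ and $\|D_0\|_\infty=2/(3\sqrt3)<1/2$. Apply (F3) to a minimal realization $(F_0,B_0,C_0)$ of $D_0$, with $E_0=wC_0^\top\Lambda C_0$. This gives a stable $W_\Lambda$ of degree at most $6$, with a stable inverse, such that $W_\Lambda(\infty)=I$ and $W_\Lambda^\sim W_\Lambda=I+wD_0^\sim\Lambda D_0$.

By the implicit function theorem, the Riccati solution is a smooth function of $w$ near $0$, and it vanishes at $w=0$. Thus $W_\Lambda=I+w\Gamma+O(w^2)$ in the norm $\|\cdot\|_\infty$. Here $\Gamma$ is stable and strictly proper, and $\Gamma+\Gamma^\sim=D_0^\sim\Lambda D_0$. The $(1,2)$ entry of the right side at $s=\jw$ is $-\mathrm j\omega^3/(1+\omega^2)^3$. For $s>0$, Cauchy's formula gives
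\[
\Gamma(s)=\frac1{2\pi}\int_{-\infty}^\infty\frac{(\Gamma+\Gamma^\sim)(\jw)}{s-\jw}\,d\omega .
\]
Letting $s\downarrow0$ by dominated convergence, we find
\[
\Gamma_{12}(0)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\omega^2\,d\omega}{(1+\omega^2)^3}=\frac1{16}.
\]
Since $D_0(0)=0$, the real matrix $W_\Lambda(0)$ is orthogonal. For small $w$ it is close to $I$, and so
\[
W_\Lambda(0)=\begin{pmatrix}\cos\phi_\Lambda&\sin\phi_\Lambda\\-\sin\phi_\Lambda&\cos\phi_\Lambda\end{pmatrix},\qquad\phi_\Lambda(w)=\frac w{16}+O(w^2),
\]
with $\phi_\Lambda$ continuous in $w$.

Fix an absolute constant $w_0\in(0,1/4]$ such that this holds, with $|16\phi_\Lambda(w)/w-1|\le1/10$, for $0<w\le w_0$ and all four choices of $\Lambda$. Write $\phi$ for the angle in the case $\alpha=\beta=2$, and let $M=\lceil\pi/(2\phi(\gamma w_0))\rceil$. Then $M\le29/(\gamma w_0)$. By continuity, some $w\in(0,\gamma w_0]$ satisfies $M\phi(w)=\pi/2$. Fix this $w$, and put $n=6M$. For the other three choices of $\Lambda$ we have $|M\phi_\Lambda-\pi/2|\le\pi/9$, and hence $\sin(M\phi_\Lambda)>0.9$.

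\emph{Step 3: composing rotations across time scales.} For $l=1,\dots,M(N-1)$, let $i=\lceil l/M\rceil$. Let $D_l$ be the $N\times N$ matrix equal to $D_0$ on the coordinates $i,i+1$ and to zero elsewhere. Let $W_l$ equal $W_\Lambda$ on these coordinates and the identity elsewhere, where $\Lambda$ is the corresponding principal submatrix of $L$. Then $W_l^\sim W_l=I+wD_l^\sim LD_l$, and $W_l(0)$ is orthogonal. For $\tau>1$, define
\[
D(s)=\sum_lD_l(\tau^ls),\qquad\tilde W(s)=W_1(\tau s)\,W_2(\tau^2s)\cdots W_{M(N-1)}(\tau^{M(N-1)}s).
\]
Each diagonal entry of $D$ has degree at most $6M=n$.

The matrix $\tilde W(0)$ is a product of $N-1$ rotations, in the planes $(1,2),(2,3),\dots,(N-1,N)$, in this order. Its $(1,N)$ entry is the product of the sines of their angles. All these angles equal $\pi/2$, except possibly the first and the last. Hence $\tilde W_{1N}(0)>0.81$.

Let $\tau\to\infty$ with $N$, $M$ and $w$ fixed. Below, $o(1)$ is uniform in $\omega$. Given $\omega>0$, choose $l$ to minimize $|\log(\tau^l\omega)|$. Then $\tau^{l'}\omega\le\tau^{-1/2}$ for $l'<l$, and $\tau^{l'}\omega\ge\tau^{1/2}$ for $l'>l$. Consequently,
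\[
D(\jw)=D_l(\tau^l\jw)+o(1),\qquad\tilde W(\jw)=W_1(0)\cdots W_{l-1}(0)\,W_l(\tau^l\jw)+o(1).
\]
By the first relation, for large $\tau$ the diagonal entries of $D$ are nonzero and have norm less than $1$. So Step 1 applies to $D$. In the second relation, the factors preceding $W_l$ are orthogonal. With (\ref{spec}), this gives $\|\tilde W^\sim\tilde W-W^\sim W\|_\infty\to0$.

\emph{Step 4: passing to the optimal gain.} Put $V=W\tilde W^{-1}$. Both $V$ and $V^{-1}$ are stable, $V(\infty)=I$, and $V$ has degree at most $2nN$. Each $W_l^{-1}$ has norm at most $1$, so $\|\tilde W^{-1}\|_\infty\le1$. Step 3 then gives $\|V^\sim V-I\|_\infty\to0$. In particular, $\|V^{-1}\|_\infty\to1$, and
\[
\|V-(V^{-1})^\sim\|_\infty=\|(V^{-1})^\sim(V^\sim V-I)\|_\infty\to0 .
\]
By the second part of (F1), the largest Hankel singular value of $V$ tends to zero. At most $2nN$ of them are nonzero, so the first part of (F1) gives $\|V-I\|_\infty\to0$. Hence $W_{1N}(0)\ge1/2$ for large $\tau$. Finally, $W(0)$ is orthogonal by (\ref{spec}), because $D(0)=0$. The lemma follows with $C=174/w_0$. \QEDA

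\medskip
{\it Proof of Theorem \ref{th:static}:}
(i) Take the system of Lemma \ref{le:transport} with $N=k+2$, and let $K(1,N)=0$. If $K$ is not stabilizing, then $\E J=\infty$, because $Q\succ0$ and the covariance is positive definite.

Otherwise, let $H$ be as in Lemma \ref{le:rigid}, and put $\delta=\|H-I\|_\infty$. The matrix $W_{K^*}(0)$ is orthogonal, and the $(1,N)$ entry of $W_K(0)$ is zero. Hence
\[
\|I-H(0)^{-1}\|=\|W_{K^*}(0)-W_K(0)\|\ge\tfrac12 .
\]
If $\delta<1/3$, the left side would be at most $\delta/(1-\delta)<1/2$. So $\delta\ge1/3$, and Lemma \ref{le:rigid} yields
\[
\tfrac14\le\frac\delta{1+\delta}\le2\sqrt{nN\,\E(J-J^*)} .
\]
Applying (\ref{gamma}) to the gain $\hat K$ shows that $P\le(1+\gamma)\cP\le2\cP$. Thus $\E J^*=\tr(\cP^{-1}P)\le2nN$. Therefore
\[
\frac{\E(J-J^*)}{\E J^*}\ge\frac1{128\,n^2N^2}\ge\frac{\gamma^2}{512\,C^2(k+1)^2}.
\]

(ii) Number the clusters along the path. For $p\in\{0,\dots,k\}$, let $E_p$ be the part of $E$ contributed by the edges between clusters $i$ and $i+1$ with $i\equiv p\pmod{k+1}$. Then $E_p\succeq0$ and $\sum_pE_p=E$. The weight $Q-E_p\ge\hat Q$ is block diagonal over groups of at most $k+1$ consecutive clusters. Its LQR gain $K_p$ is therefore a stabilizing static $k$-hop gain.

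We use the notation from the proof of Theorem \ref{th:upper}. Let $x^*$ be the optimal trajectory, and let $v'$ be the signal $v$ generated by $K_p$. It minimizes $J-\langle x,E_px\rangle$. Subtracting the optimality conditions for $v'$ and $v^*$ gives
\[
\big(I+T^*(E-E_p)T\big)(v'-v^*)=T^*E_px^* .
\]
Now $E-E_p\succeq0$ and $T^*E_pT\le\M\le\gamma I$. By (\ref{opt}), the cost $J_p$ of $K_p$ satisfies
\[
J_p-J^*\le(1+\gamma)\|T^*E_px^*\|^2\le\gamma(1+\gamma)\langle x^*,E_px^*\rangle .
\]
By (\ref{gamma}), $\langle x^*,Ex^*\rangle\le\gamma J^*/(1+\gamma)$. Summing over $p$ gives $\sum_p(J_p-J^*)\le\gamma^2J^*$. Take expectations and choose the best of the $k+1$ values of $p$. \QEDA

\end{document}
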